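\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{A short proof of observability from thick sets\\
for parabolic equations in $L_p$-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
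We give a short, self-contained proof of the observability estimate of Bombach,
Gallaun, Seifert and Tautenhahn for strongly elliptic operators with constant
coefficients in $L_p(\R^d)$, $p\in[1,\infty]$, observed on a thick set. It uses
no Logvinenko--Sereda theorem, no frequency cut-off and no iteration in time.
Instead we bound the norm of an entire function by the geometric mean of its
norms on the thick set and on a complex strip. We recover the explicit
observability constant, except in a borderline case of lower order terms, where
our bound has an extra polynomial factor in time. An example shows that the
constant as originally stated can fail in that case. Duality gives exact
null-controllability for all $p\in[1,\infty)$.
\end{abstract}

\section{Introduction}

Let $p\in[1,\infty)$, let $A_p$ be a strongly elliptic differential operator of
order $m$ with constant coefficients in $L_p(\R^d)$, and let $E\subset\R^d$ be
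measurable. The system
\begin{equation}\label{eq:system}
 \dot w(t)=-A_pw(t)+\mathbf 1_Eu(t),\quad t\in(0,T],\qquad w(0)=w_0\in L_p(\R^d),
\end{equation}
is null-controllable if every $w_0$ can be steered to $w(T)=0$ by some
$u\in L_r((0,T);L_p(E))$. The dual question is final-state observability: one
asks to bound a free solution at time $T$ by its values on $(0,T)\times E$.

For the heat equation in $L_2(\R^d)$, both properties hold exactly when $E$ is
thick \cite{EV,WWZZ}. The range $p\in(1,\infty)$ was treated in \cite{GST}.
Bombach, Gallaun, Seifert and Tautenhahn \cite[Theorem~2.2]{BGST} then proved
observability from thick sets for all $p\in[1,\infty]$, with lower order terms,
and with a constant that is explicit in $T$ and in the geometry of $E$. This is
the theorem we reprove.

The proofs for general $p$ that we know of follow the strategy of Lebeau and
Robbiano \cite{LR,Miller} and have three parts. Low frequencies are handled by
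Kovrijkine's form of the Logvinenko--Sereda theorem \cite{Kov}, which rests on
Bernstein's inequality, a division into good and bad cubes, and a Remez-type
inequality for analytic functions. High frequencies are handled by a
dissipation estimate for a smoothly truncated Fourier multiplier. An iteration
over times and frequencies then combines the two. The method was extended in
\cite{BGaST,BT}, and Gabel and Seelmann \cite{GS} streamlined the iteration,
taking the first two parts as hypotheses. See \cite{Marbach} for a recent
exposition.

We do not split into frequencies. Our main step is the inequality
\begin{equation}\label{eq:intro}
 \norm{g}_{L_p(\R^d)}^2\le 2D^{d+2}\,\norm{g}_{L_p(E)}\,
 \sup_{|y|\le R}\norm{g(\cdot+\ii y)}_{L_p(\R^d)}
\end{equation}
for entire functions $g$ and $(\rho,L)$-thick sets $E$, where $D=8\ee d/\rho$
and $R=6|L|\log_2D$. It follows from one residue computation and the three
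lines theorem. The width $R$ is chosen so that the two norms on the right have
equal weight, however small $\rho$ is. For a solution of the parabolic equation
the last factor is bounded by a shift of contour, and one application of the
Cauchy--Schwarz inequality in time then gives observability. Only textbook
results are used without proof.

The use of spatial analyticity for observability from measurable sets goes back
to \cite{AE,AEWZ,EMZ}, and to \cite{WWZZ} on $\R^d$. Closest to our argument is
the work of Wang and Zhang \cite{WZ}. They use the same strip norms for $p=2$,
derive an interpolation inequality from the propagation of smallness estimate
in \cite{AE}, and conclude by a telescoping series. For a fixed strip their
H\"older exponent depends on $E$, and their observability constant is not
explicit in $E$. We have not found \eqref{eq:intro} in the literature, but the
devices in our proofs are known. Interpolation at separated points of a
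measurable set appears in \cite{NSV}, and is applied to the Logvinenko--Sereda
theorem in the appendix of \cite{FUP}. The passage to a sublevel set and to a
ray is as in \cite{BG,Kov}. The contour shift is the classical way to bound
parabolic kernels \cite[Chapter~9]{Friedman}. Our last step is a continuous
counterpart of Miller's telescoping argument \cite{Miller}.

Section~\ref{sec:results} states the results and derives null-controllability
from observability. Section~\ref{sec:proof} proves observability, with the help
of an elementary lemma from the appendix. In one borderline case our constant
has an extra factor $(1+T)^{2d}$. Section~\ref{sec:discussion} shows that the
constant stated in \cite{BGST} needs a correction in this case.

\section{Observability and null-controllability on thick sets}
\label{sec:results}

We write $\norm{\cdot}_p$ for the norm of $L_p(\R^d)$, $p'$ for the conjugate
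exponent, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. Let
$a(\xi)=\sum_\alpha a_\alpha\xi^\alpha$ be a complex polynomial of degree
$m\in\N$ that is \emph{strongly elliptic}: for some $c>0$ and $\omega\in\R$,
\begin{equation}\label{eq:elliptic}
 \re a(\xi)\ge c|\xi|^m-\omega,\qquad \xi\in\R^d .
\end{equation}
Then $m$ is even, so $m\ge2$. The associated semigroup on $L_p(\R^d)$,
$p\in[1,\infty]$, is given by $S_0f=f$ and
\begin{equation}\label{eq:semigroup}
 S_tf=k_t*f,\qquad
 k_t(x)=(\F^{-1}\ee^{-ta})(x)
 =\frac1{(2\pi)^d}\int_{\R^d}\ee^{\ii x\cdot\xi-ta(\xi)}\dd\xi,\qquad t>0 .
\end{equation}
For $p<\infty$ it is strongly continuous, and $-A_p$ denotes its generator. The
map $t\mapsto k_t$ is continuous from $(0,\infty)$ into the Schwartz space,
hence into $L_1(\R^d)$. Thus $t\mapsto S_tf$ is norm continuous on
$(0,\infty)$ for $p=\infty$ too.

As in the proofs of \cite{BGST}, the pair $(c,\omega)$ is regarded as part of
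the data $a$. We write $K_a$ for positive constants that depend only on these
data, which include $d$ and $m$, and $K$ for absolute constants. Both may
change from line to line. By the \emph{borderline case} we mean that
\[
 \omega=0,\qquad \re a(0)=0,\qquad\text{and}\qquad
 a-a(0)\ \text{is not homogeneous.}
\]
For example, the heat equation is not borderline, and neither is any $a$ taken
with $\omega\neq0$.

\begin{Definition}
For $\rho\in(0,1]$ and $L\in(0,\infty)^d$ put $Q=\prod_{j=1}^d(0,L_j)$. A
measurable set $E\subset\R^d$ is \emph{$(\rho,L)$-thick} if
$|E\cap(x+Q)|\ge\rho|Q|$ for every $x\in\R^d$.
\end{Definition}

\begin{Theorem}\label{thm:obs}
Let $a$ satisfy \eqref{eq:elliptic}, let $E$ be $(\rho,L)$-thick, and let
$p,r\in[1,\infty]$ and $T>0$. Then every $f\in L_p(\R^d)$ satisfies
\[
 \norm{S_Tf}_p\le C_{\mathrm{obs}}\,
 \bigl\lVert\, t\mapsto\norm{S_tf}_{L_p(E)}\bigr\rVert_{L_r(0,T)} .
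\]
Outside the borderline case one can take
\begin{equation}\label{eq:Cobs}
 C_{\mathrm{obs}}=\frac{K_a}{T^{1/r}}\Bigl(\frac{8\ee d}{\rho}\Bigr)^{d+2}
 \exp\biggl(\frac{K\bigl(|L|\ln(8\ee d/\rho)\bigr)^{m/(m-1)}}{(cT)^{1/(m-1)}}
 +4\omega_+T\biggr),
\end{equation}
where $\omega_+=\max\{\omega,0\}$. In the borderline case one can take
$(1+T)^{2d}$ times this value.
\end{Theorem}

\begin{Remark}[Comparison of constants]
The constant in \cite[Theorem~2.2]{BGST} is
\begin{equation}\label{eq:old}
 \frac{K_a}{T^{1/r}}\Bigl(\frac{K_d}{\rho}\Bigr)^{K_d(1+|L|_1\lambda^*)}
 \exp\biggl(\frac{K_m\bigl(|L|_1\ln(K_d/\rho)\bigr)^{m/(m-1)}}{(cT)^{1/(m-1)}}
 +K\omega_+T\biggr),
\end{equation}
where $\lambda^*=(2^{m+3}\omega_+/c)^{1/m}$, $|L|_1=\sum_jL_j$, and $K_d$, $K_m$
depend only on $d$ and $m$, respectively. Since $|L|\le|L|_1$ and
$\lambda^*\ge0$, the bound \eqref{eq:Cobs} implies \eqref{eq:old} with
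$K_d=8\ee d$. In the borderline case \eqref{eq:old} is false in general; see
Section~\ref{sec:borderline}.
\end{Remark}

We turn to \eqref{eq:system}. Its mild solution is the continuous function
\[
 w(t)=S_tw_0+\mathcal B^tu,\qquad
 \mathcal B^tu=\int_0^tS_{t-s}\mathbf 1_Eu(s)\dd s .
\]
The next statement corresponds to \cite[Theorem~2.4]{BGST}, where for $p=1$ the
final state is only made arbitrarily small.

\begin{Theorem}\label{thm:control}
Let $a$, $E$, $r$ and $T$ be as in Theorem~\ref{thm:obs}, and let
$p\in[1,\infty)$. For every $w_0\in L_p(\R^d)$ there is a control $u$ with
\[
 w(T)=0\qquad\text{and}\qquad
 \norm{u}_{L_r((0,T);L_p(E))}\le C_{\mathrm{obs}}\norm{w_0}_p .
\]
Here $C_{\mathrm{obs}}$ has the form given in Theorem~\ref{thm:obs}, with $r'$
in place of $r$.
\end{Theorem}

\begin{proof}[Proof, given Theorem~\ref{thm:obs}]
We begin with the usual duality argument. The dual semigroup $(S_t')$ has the
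symbol $a(-\,\cdot)$, which satisfies \eqref{eq:elliptic} with the same $c$ and
$\omega$. Let $C(\tau)$ be its observability constant in time $\tau$ for $r=1$.
Let $\mathcal K$ be the convex, balanced set of all $\mathcal B^\tau u$ with
$\norm{u}_{L_\infty((0,\tau);L_p(E))}\le C(\tau)\norm{w_0}_p$. For
$\varphi\in L_{p'}(\R^d)$ the map $t\mapsto S_t'\varphi$ is bounded and
continuous on $(0,\tau]$, so testing with step functions $u$ gives
\[
 \sup_{v\in\mathcal K}|\langle v,\varphi\rangle|
 =C(\tau)\norm{w_0}_p\int_0^\tau\norm{S_t'\varphi}_{L_{p'}(E)}\dd t
 \ge\norm{w_0}_p\norm{S_\tau'\varphi}_{p'}
 \ge|\langle S_\tau w_0,\varphi\rangle| .
\]
By the Hahn--Banach theorem, $-S_\tau w_0\in\overline{\mathcal K}$. Hence
controls bounded by $C(\tau)\norm{w_0}_p$ bring $w_0$ arbitrarily close to $0$
in time $\tau$.

To reach $0$ exactly from $w_0\ne0$, divide $[0,T)$ into consecutive intervals
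of lengths $\tau_k=2^{-k}T$, $k\ge1$, in the manner of \cite{LR}. On the $k$-th
interval use a control bounded by $C(\tau_k)\norm{w_{k-1}}_p$ to steer
$w_{k-1}$ to a state $w_k$ so small that $\norm{w_k}_p\le2^{-k}$ and
$C(\tau_{k+1})\norm{w_k}_p\le C(T/2)\norm{w_0}_p$. The resulting control is
bounded by $C(T/2)\norm{w_0}_p$, and $w(T)=\lim w_k=0$. Its $L_r$-norm is at
most $T^{1/r}C(T/2)\norm{w_0}_p$, which has the stated form after doubling
$K_a$ and $K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:obs}}\label{sec:proof}

For an entire function $g$ on $\CC^d$ and $R\ge0$ we set
\[
 N_R(g)=\sup\bigl\{\norm{g(\cdot+\ii y)}_p : y\in\R^d,\ |y|\le R\bigr\}.
\]
We first prove \eqref{eq:intro} and then estimate $N_R(S_tf)$. The starting
point is a consequence of Hermite's interpolation formula in one variable.

\begin{Lemma}\label{lem:residue}
Let $h$ be entire on $\CC$, let $J\subset(0,1)$ be measurable with
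$|J|\ge\delta>0$, and let $n\ge1$ be an integer. Then
\[
 |h(0)|\le(4\ee/\delta)^{n-1}\sup_J|h|+2^{-n}\max_{|z|=3}|h(z)| .
\]
\end{Lemma}

\begin{proof}
Fewer than $n$ intervals of length $\delta/n$ cannot cover $J$. Picking points
one at a time, we therefore find $s_1<\dots<s_n$ in $J$ at mutual distance at
least $\delta/(2n)$. With $q(z)=\prod_j(1-z/s_j)$ the residue theorem gives
\[
 h(0)=\frac1{2\pi\ii}\oint_{|z|=3}\frac{h(z)}{z\,q(z)}\dd z
 -\sum_{j=1}^n\frac{h(s_j)}{s_jq'(s_j)} .
\]
On the circle we have $|q|\ge2^n$. Moreover
$|s_jq'(s_j)|\ge\prod_{k\ne j}|s_k-s_j|\ge(\delta/2n)^{n-1}(j-1)!\,(n-j)!$, so
by the binomial theorem
\[
 \sum_{j=1}^n\frac1{|s_jq'(s_j)|}\le\frac{(4n/\delta)^{n-1}}{(n-1)!}
 \le(4\ee/\delta)^{n-1}.
\]
The last step uses $n^{n-1}/(n-1)!=\prod_{k=1}^{n-1}(1+1/k)^k\le\ee^{n-1}$.
\end{proof}

\begin{Proposition}\label{prop:mean}
Let $E$ be $(\rho,L)$-thick, $p\in[1,\infty]$, $D=8\ee d/\rho$ and
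$R=6|L|\log_2D$. Then every entire function $g$ with $N_R(g)<\infty$ satisfies
\[
 \norm{g}_p^2\le2D^{d+2}\,\norm{g}_{L_p(E)}\,N_R(g).
\]
\end{Proposition}

\begin{proof}
Fix $x\in\R^d$ and put
\[
 \mu(x)=\frac1{|Q|}\int_Q(\mathbf 1_E|g|)(x+v)\dd v,\qquad
 V=\{v\in Q:|g(x+v)|\le2\mu(x)/\rho\}.
\]
Thickness and Chebyshev's inequality give $|V|\ge\rho|Q|/2$. For a unit vector
$\theta$ with positive coordinates, let $v_\theta$ be the point where the ray
from $0$ in direction $\theta$ leaves $Q$, and let
$J_\theta=\{s\in(0,1):sv_\theta\in V\}$. In polar coordinates,
\[
 |V|=\int|v_\theta|^d\int_{J_\theta}s^{d-1}\dd s\dd\theta
 \le\int|v_\theta|^d\,|J_\theta|\dd\theta,
 \qquad |Q|=\frac1d\int|v_\theta|^d\dd\theta .
\]
Hence $|J_\theta|\ge\rho/(2d)$ for some $\theta$. We apply
Lemma~\ref{lem:residue} to $h(z)=g(x+zv_\theta)$ with $\delta=\rho/(2d)$, so
that $4\ee/\delta=D$ and $\sup_{J_\theta}|h|\le D\mu(x)$. For $|z|=3$ the
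$j$-th coordinate of $zv_\theta$ has modulus at most $3L_j$. We bound $h(z)$ by
Cauchy's formula on the torus
$\Gamma=\{\zeta\in\CC^d:|\zeta_j|=6L_j\text{ for all }j\}$, whose kernel with
respect to the normalized measure $\sigma$ is then at most $2^d$. This yields
\[
 |g(x)|\le D^n\mu(x)+2^{d-n}\int_\Gamma|g(x+\zeta)|\dd\sigma(\zeta).
\]
The direction $\theta$ no longer appears, and both terms are averages of
translates. Minkowski's inequality therefore gives, for all $n\ge1$,
\begin{equation}\label{eq:additive}
 \norm{g}_p\le D^n\norm{g}_{L_p(E)}+2^{d-n}N_{6|L|}(g).
\end{equation}

We may assume $\norm{g}_p>0$. Put $\kappa=\log_2D>1$ and
$\Lambda=(N_R(g)/\norm{g}_p)^{1/\kappa}\ge1$. Let $|y|\le R$ and
$\varphi\in C_{\mathrm c}(\R^d)$ with $\norm{\varphi}_{p'}\le1$. The entire
function $z\mapsto\int g(x+zy)\varphi(x)\dd x$ is bounded by $N_R(g)$ for
$0\le\im z\le1$, and by $\norm{g}_p$ on $\R$. By the three lines theorem its
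modulus at $z=\ii/\kappa$ is at most $\Lambda\norm{g}_p$. Since
$R/\kappa=6|L|$, taking the supremum over $\varphi$ and $y$ gives
\[
 N_{6|L|}(g)\le\Lambda\norm{g}_p .
\]
Now choose $n$ with $2^{d+1}\Lambda\le2^n<2^{d+2}\Lambda$. Then the last term
in \eqref{eq:additive} is at most $\norm{g}_p/2$, while
$D^n=(2^n)^\kappa\le D^{d+2}N_R(g)/\norm{g}_p$. The claim follows.
\end{proof}

In the next statement, $b=0$ if $a-a(0)$ is homogeneous, and $b=1$ otherwise.

\begin{Proposition}\label{prop:strip}
Let $a$ satisfy \eqref{eq:elliptic}, and let $p\in[1,\infty]$, $f\in L_p(\R^d)$
and $t>0$. Then $S_tf$ extends to an entire function, and for all $R\ge0$
\[
 N_R(S_tf)\le K_a(1+bt)^d\ee^{\omega t}\,\ee^{\beta}\norm{f}_p,
 \qquad\text{where}\quad\beta=\Bigl(\frac{4R^m}{ct}\Bigr)^{1/(m-1)} .
\]
\end{Proposition}

\begin{proof}
The integral in \eqref{eq:semigroup} defines $k_t$ as an entire function. On
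$\CC^d$ we have $|\nabla a(\zeta)|\le K_a(b+|\zeta|^{m-1})$. Together with
\eqref{eq:elliptic} and Young's inequality for products, this gives
\[
 \re a(\xi+\ii\eta)\ge\frac c2|\xi|^m-\omega-K_a\bigl(b|\eta|+|\eta|^m\bigr),
 \qquad\xi,\eta\in\R^d .
\]
By Cauchy's theorem we may thus compute $k_t(x+\ii y)$ by integrating over
$\R^d+\ii\eta$. Put $\ell=t^{1/m}(1+bt)$ and choose $\eta$ with $|\eta|=1/\ell$
and $x\cdot\eta=|x|/\ell$. Then $t(b|\eta|+|\eta|^m)\le2$. Also
$R|\xi|\le ct|\xi|^m/4+\beta$, as one sees by comparing $|\xi|^{m-1}$ with
$4R/(ct)$. For $|y|\le R$ we obtain
\[
 |k_t(x+\ii y)|
 \le K_a\ee^{\omega t-|x|/\ell}\int_{\R^d}\ee^{R|\xi|-ct|\xi|^m/2}\dd\xi
 \le K_at^{-d/m}\ee^{\omega t+\beta}\ee^{-|x|/\ell} .
\]
So $\int k_t(z-x)f(x)\dd x$ converges locally uniformly in $z\in\CC^d$ and is
an entire extension of $S_tf$. Since $\int\ee^{-|x|/\ell}\dd x\le K_a\ell^d$,
the bound follows from Young's convolution inequality.
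\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Take $D$ and $R$ from Proposition~\ref{prop:mean} and $K_a\ge1$ from
Proposition~\ref{prop:strip}, and set
\[
 M=K_a\sup_{0\le t\le T}(1+bt)^d\ee^{\omega t},\qquad
 B=\Bigl(\frac{12R^m}{cT}\Bigr)^{1/(m-1)} .
\]
The functions $F(t)=\norm{S_tf}_p$ and $G(t)=\norm{S_tf}_{L_p(E)}$ are
continuous on $(0,T]$. Proposition~\ref{prop:strip} with width $0$ shows that
they are bounded and that $F(T)\le MF(t)$. Next we apply both propositions to
$S_tf=S_{t/3}(S_{2t/3}f)$. Since $(T/t)^{1/(m-1)}\le T/t$, we find
\[
 F(t)^2\le2D^{d+2}M\,\ee^{BT/t}\,G(t)\,F(2t/3),\qquad 0<t\le T .
\]
Lemma~\ref{lem:time} now yields
\[
 F(T)\le6M^2D^{d+2}\ee^{4B}\,T^{-1/r}\norm{G}_{L_r(0,T)} .
\]

It remains to read off the constant. Because $m\ge2$, we have
$4B\le K(|L|\ln D)^{m/(m-1)}(cT)^{-1/(m-1)}$. If $\omega\ne0$ or $b=0$, then
$M\le K_a\ee^{2\omega_+T}$, which gives \eqref{eq:Cobs}. If $\omega=0$ and
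$\re a(0)>0$, then $\varepsilon=\min_{\R^d}\re a>0$. So \eqref{eq:elliptic}
also holds for the pair $(c/2,-\varepsilon/2)$, and the previous case gives
\eqref{eq:Cobs} again. What is left is the borderline case, where
$M=K_a(1+T)^d$.
\end{proof}

\section{Discussion and related questions}\label{sec:discussion}

\subsection{The borderline case}\label{sec:borderline}

The extra factor in Theorem~\ref{thm:obs} is bounded for $T\le1$. For large $T$
it cannot simply be dropped, as the following example shows. Take
\[
 d=1,\quad a(\xi)=\xi^4+\ii\xi^2,\quad c=1,\quad\omega=0,\quad
 E=\R,\quad\rho=L=1,\quad p=\infty,\quad r=1 .
\]
Let $\psi_s=\F^{-1}\ee^{-s\xi^4}$. By scaling, $\norm{\psi_s}_1=\norm{\psi_1}_1$
and $\psi_s(0)=s^{-1/4}\psi_1(0)>0$. For $f=\F^{-1}\ee^{\ii T\xi^2-T\xi^4}$ we
have
\[
 S_tf=\F^{-1}\bigl(\ee^{\ii(T-t)\xi^2}\ee^{-(T+t)\xi^4}\bigr).
\]
For $t<T$ this is the convolution of $\psi_{T+t}$ with a free Schr\"odinger
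kernel of modulus $(4\pi(T-t))^{-1/2}$. Hence
\[
 \int_0^T\norm{S_tf}_\infty\dd t\le\norm{\psi_1}_1\,T^{1/2},
 \qquad\text{while}\qquad
 \norm{S_Tf}_\infty\ge(2T)^{-1/4}\psi_1(0).
\]
Every admissible observability constant is therefore at least a fixed multiple
of $T^{-3/4}$, whereas \eqref{eq:old} is $O(T^{-1})$ as $T\to\infty$. Letting
$\omega\downarrow0$ in the same example shows that $K_a$ must be allowed to
depend on $\omega$.

The proof in \cite{BGST} uses the kernel bound
\[
 |k_t(x)|\le c_1\ee^{\omega t}t^{-d/m}\exp\bigl(-c_2(|x|^m/t)^{1/(m-1)}\bigr),
 \qquad t>0,
\]
with the same $\omega$ as in \eqref{eq:elliptic}. This bound never holds in the
borderline case. Indeed, let $\alpha\neq0$ have minimal length $|\alpha|_1$
subject to $a_\alpha\ne0$, so that $|\alpha|_1<m$. The bound would give
\[
 \alpha!\,|a_\alpha|\,t=|(\partial^\alpha\ee^{-ta})(0)|
 \le\int_{\R^d}|x^\alpha k_t(x)|\dd x=O(t^{|\alpha|_1/m}),
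\]
which is false for large $t$. Thus Theorem~\ref{thm:obs} gives \eqref{eq:old}
whenever that kernel bound is valid.

For $p=2$ the extra factor is never needed, since Plancherel's theorem gives
Proposition~\ref{prop:strip} without $(1+bt)^d$. We do not determine which
borderline symbols need it for $p\ne2$, and we do not claim that the power $2d$
is optimal.

\subsection{Relation to the Logvinenko--Sereda theorem}

An estimate of Kovrijkine's type is a by-product of the proof. If
$g\in L_p(\R^d)$ has Fourier support in $\{|\xi|\le\lambda\}$, then
$N_R(g)\le\ee^{\lambda R}\norm{g}_p$ by the Plancherel--P\'olya inequality.
Proposition~\ref{prop:mean} then gives
\[
 \norm{g}_p\le2\,(8\ee d/\rho)^{d+2+9|L|\lambda}\,\norm{g}_{L_p(E)}
\]
for every $(\rho,L)$-thick set $E$ and every $p\in[1,\infty]$.

\appendix

\section{A criterion for final-state observability}

The following lemma takes the place of the Lebeau--Robbiano iteration.

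\begin{Lemma}\label{lem:time}
Let $B,C,M,T>0$, and let $F,G\colon(0,T]\to[0,\infty)$ be bounded and
measurable. Suppose that for all $t\in(0,T]$
\[
 F(T)\le MF(t)\qquad\text{and}\qquad F(t)^2\le C\ee^{BT/t}G(t)F(2t/3).
\]
Then $F(T)\le3CM\ee^{4B}\,T^{-1/r}\norm{G}_{L_r(0,T)}$ for all $r\in[1,\infty]$.
\end{Lemma}

\begin{proof}
For $H(t)=\ee^{-2BT/t}F(t)$ the second hypothesis reads
$H(t)^2\le C\,G(t)H(2t/3)$. By the Cauchy--Schwarz inequality,
\[
 \Bigl(\int_0^TH(t)\dd t\Bigr)^2
 \le C\int_0^TG(t)\dd t\int_0^TH(2t/3)\dd t
 \le\frac{3C}2\int_0^TG(t)\dd t\int_0^TH(t)\dd t .
\]
Hence $\int_0^TH\le\frac{3C}2\int_0^TG\le\frac{3C}2T^{1-1/r}\norm{G}_{L_r(0,T)}$.
For $t\in[T/2,T]$ we have $F(T)\le M\ee^{4B}H(t)$, and averaging over this
interval finishes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AE} J.~Apraiz and L.~Escauriaza.
Null-control and measurable sets. arXiv:1107.4132.

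\bibitem{AEWZ} J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang.
Observability inequalities and measurable sets.
\emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BGaST} C.~Bombach, F.~Gabel, C.~Seifert, and M.~Tautenhahn.
Observability for non-autonomous systems.
\emph{SIAM J. Control Optim.} 61 (2023), 315--341.

\bibitem{BGST} C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Observability and null-controllability for parabolic equations in $L_p$-spaces.
\emph{Math. Control Relat. Fields}, doi:10.3934/mcrf.2022046. arXiv:2005.14503.

\bibitem{BT} C.~Bombach and M.~Tautenhahn.
A Logvinenko--Sereda theorem for vector-valued functions and application to
control theory. \emph{Z. Anal. Anwend.} 44 (2025), 323--354.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR Izv.} 7 (1973), 345--356.

\bibitem{EV} M.~Egidi and I.~Veseli\'c.
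Sharp geometric condition for null-controllability of the heat equation on
$\R^d$ and consistent estimates on the control cost.
\emph{Arch. Math.} 111 (2018), 85--99.

\bibitem{EMZ} L.~Escauriaza, S.~Montaner, and C.~Zhang.
Observations from measurable sets and applications. arXiv:1406.2435.

\bibitem{Friedman} A.~Friedman.
\emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GS} F.~Gabel and A.~Seelmann.
A unified observability result for non-autonomous observation problems.
arXiv:2307.10716.

\bibitem{GST} D.~Gallaun, C.~Seifert, and M.~Tautenhahn.
Sufficient criteria and sharp geometric conditions for observability in Banach
spaces. \emph{SIAM J. Control Optim.} 58 (2020), 2639--2657.

\bibitem{Kov} O.~Kovrijkine.
Some results related to the Logvinenko--Sereda theorem.
\emph{Proc. Amer. Math. Soc.} 129 (2001), 3037--3047.

\bibitem{LR} G.~Lebeau and L.~Robbiano.
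Contr\^ole exact de l'\'equation de la chaleur.
\emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Marbach} F.~Marbach.
Time-iteration methods for controllability. arXiv:2602.19272.

\bibitem{Miller} L.~Miller.
A direct Lebeau--Robbiano strategy for the observability of heat-like
semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg.
Lower bounds for quasianalytic functions, I. How to control smooth functions.
\emph{Math. Scand.} 95 (2004), 59--79.

\bibitem{WWZZ} G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang.
Observable set, observability, interpolation inequality and spectral inequality
for the heat equation in $\R^n$.
\emph{J. Math. Pures Appl.} 126 (2019), 144--194.

\bibitem{WZ} M.~Wang and C.~Zhang.
Analyticity and observability for fractional heat equation on $\R^n$.
arXiv:2108.09997.

\bibitem{FUP}
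\emph{A simple proof of the fractal uncertainty principle over $\R^d$}.
Preprint, 2026. arXiv:2612.35433.

\end{thebibliography}
\end{document}
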